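# Which Matrices of a Matrix Network Can Be Missing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix network places an $n\times n$ matrix on each of the $N$ nodes of a graph. Suppose that its graph Fourier coefficients have rank $r$ and that some nodes are not observed at all. When do the other nodes determine the network? We answer this up to absolute constants, for every graph and every set of observed nodes. The answer is a combinatorial quantity $\alpha$, the aliasing index. Recovery is impossible if $n<\alpha r/2$, and almost every network is determined if $n\ge C(\alpha r+\log N)$. The sum of nuclear norms can fail at arbitrarily small relative rank even when $\alpha\le4$. We therefore construct a hierarchical nuclear norm, and prove that it recovers random real networks exactly when $n\ge C\alpha^C(r+\log N)$. Neither guarantee assumes incoherent eigenvectors, random sampling or bounded condition numbers.

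## 1. Introduction

Frames of a scan and feature matrices of users are often related by a graph, and whole matrices are often absent. Sun, Yan, Donoho and Boyd [1] proposed to impute them by assuming that the graph Fourier coefficients have low rank and minimizing the sum of their nuclear norms. Their experiments show that this can work. Their Theorem 1 states that it works for any node sampling probabilities whose average exceeds $C\mu(r/n)\log^2(Nn)$, where $\mu$ is a coherence.

That statement needs further hypotheses. Take an even cycle with the discrete Fourier transform, and observe the even nodes. Exchanging the coefficients at frequencies $k$ and $k+N/2$ changes neither the data nor the objective. Recovery fails although half the nodes are seen and $\mu$ can equal 1.

Excluding such exact collisions is not enough. If we also observe one odd node, the collisions disappear, but we will see that no method can recover rank above $2n/\sqrt N$. In the other direction, graphs with highly localized eigenvectors can tolerate every pattern of missing nodes. The sampling rate and the coherence therefore do not decide which matrices can be missing.

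This paper makes three contributions.

- We determine the largest identifiable rank, within an absolute constant factor, for every graph and sampling set (Theorem 1).
- We give a convex program whose guarantee depends on the graph and sampling set through the same index, raised to a fixed power (Theorem 2). No weighting of the program in [1] has such a guarantee (Proposition 1).
- We show that the principle suggested in [1], that only the sampling rate matters, is true on every connected graph with generic weights (Proposition 2).

## 2. Related work

Guarantees for tensor completion with transformed nuclear norms [2, 3] sample entries uniformly, so they do not cover missing slices. Precise results for structured sensing concern random blocks [4] or delocalized deterministic matrices [5]. Convex demixing [6] rotates each component by a random orthogonal map of the whole space. Here the components are mixed by arbitrary scalars.

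The observed nodes form a block term tensor decomposition with one known factor. Domanov and De Lathauwer [7] give uniqueness conditions and algorithms for such decompositions without knowing that factor. With fewer slices than terms, their conditions require a matrix dimension of order $Nr$. Our bounds replace $N$ by $\alpha$, which is often a constant.

Several of our tools have known sources. The preconditioner is a variant of Forster and Brascamp–Lieb scaling [8, 9], whose rank-two case is tied to fractional matroid matching [10]. We optimize the set of scaled planes together with the scaling. The moment comparison follows Haagerup and Thorbjørnsen [11] and Buchholz [12]. Deducing uniqueness from tangent independence at one higher rank is an idea of Casarotti and Mella [13].

Dual certificates for nuclear norms go back to [14], and multiplicative perturbation of polar factors to [15]. Our norm resembles the tree formula for the transport distance [16]. Nonvanishing minors of graph eigenbases were studied by Emmrich [17] using Galois groups.

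## 3. Mathematical definitions

**Matrix network.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A graph with weight matrix $W$ and degree matrix $D$ has a Fourier matrix $U$, a unitary matrix over $\mathbb F$ that diagonalizes $I-D^{-1/2}WD^{-1/2}$. A network $A$ has coefficients
$$B_k=\sum_iU(k,i)A(i)\in\mathbb F^{n\times n}.$$
Our theorems hold for every unitary $U$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $c,C$ for positive absolute constants.

**Signatures.** Let $S$ be the set of observed nodes, $M=|S|$ and $p=M/N$. The signature of frequency $k$ is $u_k=(\overline{U(k,i)})_{i\in S}\in\mathbb F^M$. The observation is
$$\Phi(B)=(A(i))_{i\in S}=\sum_ku_k\otimes B_k .$$

**Aliasing index.** For a subspace $F\subseteq\mathbb F^M$, put $d_k(F)=\infty$ if $u_k\in F$. Otherwise let $d_k(F)$ count the $l\ne k$ with $u_k\in F+\mathbb Fu_l$. These are the frequencies that collide with $k$ when the measurements along $F$ are discarded.

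**Definition 3.1** *The aliasing index $\alpha=\alpha(U,S)$ is the least $t\ge1$ such that*
$$\sum_k\min\{d_k(F),t\}\le t^2\dim F\qquad\text{for every subspace }F. \tag{1}$$

If (1) holds for $t$, it holds for all larger values. Taking $F=\mathbb F^M$ gives $\alpha\ge1/p$. If a signature vanishes or two are parallel, then $\alpha=\infty$. Otherwise $\alpha\le N$.

## 4. Completion problem with missing matrices

Let $1\le r\le n$. A network has *spectral rank $r$* if every $B_k$ has rank $r$. It is *identifiable* if no other network with coefficients of rank at most $r$ has the same observation.

A *Gaussian network* has $B_k=X_k\Sigma_kY_k^T$. Here the $n\times r$ matrices $X_k,Y_k$ have independent centered Gaussian entries of variance $1/n$, and the $\Sigma_k$ are arbitrary fixed invertible matrices. This includes the model simulated in [1].

The program of [1], with positive weights allowed, is
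$$\text{minimize }\sum_k\lambda_k\|B'_k\|_*\quad\text{subject to }\Phi(B')=\Phi(B). \tag{2}$$
It is obstructed by signatures that are nearly parallel.

**Proposition 1** *Take the path on four nodes with edge weights $1,\epsilon,1$, and observe the first two nodes. Then $\alpha\le4$. Let $B$ be a real Gaussian network with $n\to\infty$ and $r/n\to\rho>4\epsilon^2$. With probability tending to one, there are no weights for which $B$ solves (2).*

## 5. Exact recovery guarantee

**Theorem 1** *The following hold for every $U$ and $S$.*

*(a) If $n<\alpha r/2$, almost every network of spectral rank $r$ shares its observation with a continuum of others. Every measurable decoder is correct only on a null set.*

*(b) If $n\ge C(\alpha r+\log N)$, almost every network of spectral rank $r$ is identifiable.*

For large $n$, the largest identifiable relative rank $r/n$ thus lies between $c/\alpha$ and $2/\alpha$.

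**Proof sketch** Complete proofs of all results are in the appendix.

- Two colliding frequencies have tangent spaces that overlap in $2r^2$ dimensions. The discarded measurements can resolve only $n^2\dim F$ dimensions. This gives (a).
- Condition (1) supplies coordinates in which the signatures, and the planes spanned by nearby signatures, are evenly spread.
- In those coordinates we add a variable for each nearby pair. An identity then cancels all the large cross terms between tangent spaces.
- A Gaussian norm bound controls the remaining terms. Tangent independence at rank $r+1$ then gives uniqueness at rank $r$.

## 6. Hierarchical imputation algorithm

Now let $\mathbb F=\mathbb R$. When signatures are nearly parallel, the data mainly reveal the sum of their coefficients. That sum also has low rank, so we penalize it. We do this at every scale.

**Construction.** Let $\eta\le1/4$ be the absolute constant of Lemma 3. Given $t\ge\alpha$, set
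$$q=\lceil16t/\eta^2\rceil,\qquad\delta=1/(40q^2),\qquad\kappa=\delta^2/(12q).$$

1. *Precondition.* Start with $g=I$ and repeat the following.
   - Choose a graph $H$ on the frequencies, with degrees at most $q$, that minimizes $\sum_{\{k,l\}\in H}\log\sin^2\angle(gu_k,gu_l)$.
   - Give each edge $e$ the weight $x_e=1/(4tq)$, and each singleton $e=\{k\}$ the weight $x_e=1/(2t)-\deg(k)/(4tq)$. Let $\Pi_e$ project onto $\operatorname{span}\{gu_k:k\in e\}$.
   - If a unit vector $v$ has $\sum_ex_e|\Pi_ev|^2>2$, replace $g$ by $(I-(1-2^{-1/2})vv^*)g$. Otherwise stop.
2. *Cluster.* Write $gu_k=\chi_k\tilde u_k$ with $|\tilde u_k|=1$. Link $k$ and $l$ if $\min_\pm|\tilde u_k\pm\tilde u_l|\le\delta$, and call the components *clusters*. Choose the signs of the $\chi_k$ so that $|\tilde u_k-\tilde u_l|\le\delta$ along a spanning tree of each cluster.
3. *Merge.* Within each cluster, start from singletons and repeatedly merge the two groups containing the closest pair of points not yet joined. Let $\mathcal T$ be the family of all groups that occur. Write $\tau^+$ for the parent of $\tau$, $\theta_\tau$ for the distance at which $\tau$ is merged, and $\ell(\tau)$ for the sum of the merging distances inside $\tau$.
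4. *Weight.* For $k$ in a cluster $K$ and $\tau\subseteq K$, set
$$\lambda_k=1+\kappa\sum_{j\in K}|\tilde u_k-\tilde u_j|,\qquad\Lambda_\tau=\min_{k\in\tau}\lambda_k-4q\,\ell(\tau),\qquad w_\tau=\Lambda_\tau-\Lambda_{\tau^+},$$
with $\Lambda_{K^+}=0$.

The weights $w_\tau$ are positive. The estimate is the solution of
$$\text{minimize }\sum_{\tau\in\mathcal T}w_\tau\Big\|\sum_{k\in\tau}\chi_kB'_k\Big\|_*\quad\text{subject to }\Phi(B')=\Phi(B). \tag{3}$$

**Theorem 2** *Let $U$ be real, let $S$ be arbitrary, and let $\alpha\le t<\infty$. If $n\ge Ct^C(r+\log N)$, a real Gaussian network is the unique solution of (3) with probability at least $1-(Nn)^{-10}$.*

**Proof sketch**

- The function defining $\lambda_k$ is convex and has a corner at each signature. The corners give scalar certificates with a margin at every scale.
- These assemble into an approximate matrix certificate.
- An iteration removes its error. Each iterate is a Lipschitz function of the Gaussian factors, which controls its operator norm.

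**Computational complexity.** Program (3) is a semidefinite program with fewer than $2N$ nuclear norms. Its construction depends only on $U$, $S$ and $t$. Let $\Delta_0$ be the least nonzero principal minor of the Gram matrix of the signatures. Step 1 makes at most $4\log(1/\Delta_0)$ updates, each requiring a weighted $b$-matching and an eigenvector computation.

The proof uses only that Step 1 has stopped. If $\alpha$ is unknown, one can double $t$ until it stops within this number of updates.

## 7. Examples

**Proposition 2** *If $M\ge2$ and every $M$ signatures are linearly independent, then $1/p\le\alpha\le3/p$. This independence holds*

*(i) for every $S$ on any connected graph, for almost all positive weights on its edges and on a loop at each node;*

*(ii) for every $S$ on a cycle of prime length, with the discrete Fourier transform;*

*(iii) for the first $M$ nodes of any positively weighted path.*

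In these cases, for large $n$, rank $cpn$ is identifiable and rank above $2pn$ is not. In cases (i) and (iii), program (3) recovers rank $cp^Cn$. Case (i) includes weights for which $U$ is arbitrarily close to a signed permutation matrix, so that the coherence is nearly maximal. Case (iii) is the forecasting of future frames from past ones.

For the opposite behavior, observe the even nodes and $j\ge1$ odd nodes of an even cycle. Let $F$ be spanned by the odd coordinates. Then $u_k-u_{k+N/2}\in F$ for all $k$, so $\alpha\ge\sqrt{N/j}$. Rank above $2n\sqrt{j/N}$ cannot be recovered, although $p>1/2$.

## 8. Discussion

Whether a set of nodes can be imputed is decided by collisions between frequencies modulo subspaces of the measurements. For a family of real Fourier matrices and sampling sets, with $n$ large, three properties are equivalent: the aliasing index is bounded, some fixed relative rank is identifiable, and program (3) recovers some fixed relative rank.

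The results concern noiseless observation of whole nodes. Nearly parallel signatures necessarily amplify noise, so stability cannot depend on $\alpha$ alone. The exponent in Theorem 2 is large and has not been optimized. We do not know whether an efficient method attains exponent one for every graph.

## References

[1] Q. Sun, M. Yan, D. Donoho and S. Boyd. Convolutional imputation of matrix networks. *ICML*, 2018.

[2] Z. Zhang and S. Aeron. Exact tensor completion using t-SVD. arXiv:1502.04689.

[3] G.-J. Song, M. K. Ng and X. Zhang. Tensor completion by multi-rank via unitary transformation. arXiv:2012.08784.

[4] H. Monajemi and D. Donoho. Sparsity/undersampling tradeoffs in anisotropic undersampling, with applications in MR imaging/spectroscopy. arXiv:1702.03062.

[5] R. Dudeja, S. Sen and Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

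[6] M. McCoy and J. Tropp. The achievable performance of convex demixing. arXiv:1309.7478.

[7] I. Domanov and L. De Lathauwer. On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms. arXiv:1808.02423.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.

[9] A. Garg, L. Gurvits, R. Oliveira and A. Wigderson. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *Geom. Funct. Anal.* 28, 2018.

[10] C. Franks, T. Soma and M. Goemans. Shrunk subspaces via operator Sinkhorn iteration. arXiv:2207.08311.

[11] U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* 4, 1999.

[12] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.

[13] A. Casarotti and M. Mella. From non-defectivity to identifiability. *J. Eur. Math. Soc.* 25, 2023.

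[14] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[15] R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT* 37, 1997.

[16] S. Evans and F. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *J. R. Stat. Soc. B* 74, 2012.

[17] T. Emmrich. Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs. arXiv:2304.12075.

[18] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[19] T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* 12, 2005.

# Appendix

An event is *likely* if it fails with probability at most $(Nn)^{-20}$. The tangent space at $B_k=X_k\Sigma_kY_k^T$ is $T_k=\{X_ka+bY_k^T\}$. It has dimension $r(2n-r)$.

## A. Proof of Theorem 1(a)

Put $t=2n/r<\alpha$, and choose $F$ violating (1). We bound from below the kernel of $\Phi$ on $\bigoplus T_k$, after reducing the signatures modulo $F$.

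A frequency with $u_k\in F$ contributes all of $T_k$, of dimension at least $r^2t/4$. The other frequencies form classes that are parallel modulo $F$. For a class of size $h\ge2$, the sum of its tangent spaces has dimension at most $n^2-(n-hr)_+^2$. The class therefore contributes at least
$$hr(2n-r)-n^2+(n-hr)_+^2 .$$
If $hr\le n$, this equals $h(h-1)r^2$. If $hr>n$, it is at least $hrn/2=hr^2t/4$. Indeed, with $\rho=r/n$, this says that $h\rho(3/2-\rho)\ge1$, which follows from $h\rho>1$ when $\rho\le1/2$ and from $h\ge2$ otherwise.

The reduced kernel thus has dimension at least
$$\tfrac14r^2\sum_k\min\{d_k(F),t\}>n^2\dim F.$$
It is mapped by $\Phi$ into $F\otimes\mathbb F^{n\times n}$, so $\Phi$ has a kernel on $\bigoplus T_k$.

This holds at every point of the manifold of spectral rank $r$ networks. Off a null set, $\Phi$ has locally constant rank, so it is locally a coordinate projection with fibers of positive dimension. A decoder is correct at no more than one point of each fiber. Fubini's theorem completes the proof. ∎

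## B. Preconditioning

Step 1 makes sense over either field.

**Lemma 1** *If $t\ge\alpha$, Step 1 stops within $4\log(1/\Delta_0)$ updates. When it stops, the unit vectors $\tilde u_k$ satisfy*
$$\sum_k\tilde u_k\tilde u_k^*\preceq\tfrac12\eta^2qI,\qquad\sum_{e\in H}\Pi_e\preceq q^2I,\qquad|\langle\tilde u_k,\tilde u_l\rangle|\le\eta\ \text{ for distinct nonadjacent }k,l. \tag{4}$$

*Proof.* Let $c_e=-\log\det\operatorname{Gram}(gu_k:k\in e)$. It is nonnegative because $\|g\|\le1$ and $|u_k|\le1$. Define
$$\begin{aligned}\Psi&=-\sum_ex_ec_e-\log|\det g|^2\\&=\frac1{2t}\sum_k\log|gu_k|^2+\frac1{4tq}\sum_{\{k,l\}\in H}\log\sin^2\angle(gu_k,gu_l)-\log|\det g|^2 .\end{aligned}$$

We first show that $\Psi\ge\log\Delta_0$. Consider the singletons and edges whose signatures span a space meeting a given $F$ nontrivially. A frequency with $u_k\in F$, together with its edges, has weight $1/(2t)$. Any other such edge joins two frequencies that collide modulo $F$. The total weight is therefore at most
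$$\frac1{2tq}\sum_k\min\{d_k(F),q\}\le\frac1{2t^2}\sum_k\min\{d_k(F),t\}\le\frac12\dim F .$$

Scan the $e$ in decreasing order of $c_e$. Keep $e$ if its span meets the span of those already kept trivially. Every $e$ with $c_e>s$ meets the span of the kept ones with $c_e>s$. Hence
$$\sum_{c_e>s}x_e\le\#\{e\text{ kept}:c_e>s\}.$$
Integrating in $s$ gives $\sum_ex_ec_e\le\sum_{e\text{ kept}}c_e$.

Let $V$ have the kept signatures as columns. They are independent. Fischer's inequality and eigenvalue interlacing give
$$\sum_{e\text{ kept}}c_e\le-\log\det(V^*g^*gV)\le-\log|\det g|^2-\log\Delta_0 .$$
This proves the lower bound.

Initially $\Psi\le0$. An update multiplies each Gram determinant by $1-|\Pi_ev|^2/2$, and multiplies $|\det g|^2$ by $1/2$. It lowers $\Psi$ by more than $1-\log2>1/4$. Choosing $H$ again cannot raise $\Psi$. This bounds the number of updates.

At termination $\sum x_e\Pi_e\preceq2I$. Singletons have weight at least $1/(4t)$, so the first two bounds in (4) follow.

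For the third, add a missing edge $\{k,l\}$ to $H$. At each endpoint that already had degree $q$, delete an old edge with squared inner product at most $\eta^2/2$. Such an edge exists by the first bound. Minimality of $H$ gives $1-|\langle\tilde u_k,\tilde u_l\rangle|^2\ge(1-\eta^2/2)^2\ge1-\eta^2$. ∎

Applying $g$ to the data and absorbing $\chi_k$ into $B_k$ gives an equivalent problem. In Sections D and E we do this and write $u_k$ for $\tilde u_k$.

## C. A Gaussian estimate

**Lemma 2** *Let $J_1,\dots,J_N$ be fixed linear maps into a common space of dimension at most $(Nn)^2$. Suppose that $\|J_k\|\le j$ and $\|\sum J_kJ_k^*\|\le j^2\beta$, where $\beta\ge1$ and $\beta r+\log Nn\le n$. Let $\mathcal X=[X_1\otimes J_1,\dots,X_N\otimes J_N]$. It is likely that*
$$\Big\|\mathcal X^*\mathcal X-\bigoplus_kI_r\otimes J_k^*J_k\Big\|\le Cj^2\sqrt{\frac{\beta r+\log Nn}{n}},$$
*and hence that $\|\mathcal X\|\le Cj$.*

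*Proof.* We may take $j=1$ and $\beta$ an integer. Let $\mathcal X'$ be an independent copy. Rotating the pair by $45^\circ$ shows that $\mathcal X^*\mathcal X-\mathcal X'^*\mathcal X'$ has the law of $\mathcal X^*\mathcal X'+\mathcal X'^*\mathcal X$. By Jensen's inequality, it suffices to bound moments of $\|\mathcal X^*\mathcal X'\|$.

Put $P_k=J_kJ_k^*$. Wick's formula gives
$$\mathbb E\operatorname{tr}(\mathcal X\mathcal X^*\mathcal X'\mathcal X'^*)^m=\sum_\pi a_\pi\operatorname{tr}\sum_{k\text{ constant on blocks of }\pi}P_{k_1}\cdots P_{k_{2m}} .$$
Here $\pi$ runs over partitions of the $2m$ positions, and the numbers $a_\pi\ge0$ depend only on $\pi,n,r$ and the field.

The inner sum has norm at most $\beta^{\#\pi}$. To see this, attach to each nonsingleton block an auxiliary space with basis $e_0,\dots,e_N$. At its first, intermediate and last positions place, respectively,
$$\sum_kP_k\otimes e_0e_k^*,\qquad\sum_kP_k\otimes e_ke_k^*,\qquad\sum_kP_k\otimes e_ke_0^* .$$
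Their norms are at most $\sqrt\beta$, $1$ and $\sqrt\beta$. At a singleton place $\sum_kP_k$. The inner sum is the compression of the product to the vectors $e_0$.

For $\beta$ scalar coefficients all equal to one, the inner sum is exactly $\beta^{\#\pi}$. Therefore
$$\mathbb E\|\mathcal X^*\mathcal X'\|^{2m}\le(Nn)^3\,\mathbb E\|\Gamma^*\Gamma'\|^{2m},$$
where $\Gamma,\Gamma'$ are independent $n\times\beta r$ Gaussian matrices with variance $1/n$.

Take $m=\lceil\log Nn\rceil$. Conditioning on $\Gamma'$ and using the standard Gaussian norm bound shows that the $2m$-th root of the right side is at most $C\sqrt{(\beta r+m)/n}$. Markov's inequality finishes the proof. ∎

## D. Tangent spaces and proof of Theorem 1(b)

Write $k\sim l$ for adjacency in $H$, and $k\simeq l$ for adjacency or equality. For $k\sim l$ write
$$u_l=c_{kl}u_k+s_{kl}v_{kl},$$
where $v_{kl}\perp u_k$ is a unit vector and $s_{kl}>0$. Put $c_{kk}=1$ and $s_{kk}=0$. For $Z\in\mathbb F^M\otimes\mathbb F^{n\times n}$, let $Z(v)=(v^*\otimes I)Z$.

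Let $y$ consist of $r\times n$ blocks $a_k$, $n\times r$ blocks $b_k$, and an $r\times r$ block $g_{kl}$ for each ordered pair $k\sim l$. Define
$$\mathcal Sy=\sum_ku_k\otimes(X_ka_k+b_kY_k^T)+\sum_{k\sim l}v_{kl}\otimes X_kg_{kl}Y_l^T,$$
$$(\mathcal Cy)_{kl}=X_k^*b_l-\bar c_{kl}a_k\bar Y_l-s_{kl}g_{kl}\qquad(k\simeq l).$$
The blocks of $\mathcal S^*Z$ are $X_k^*Z(u_k)$, $Z(u_k)\bar Y_k$ and $X_k^*Z(v_{kl})\bar Y_l$. It follows that $\mathcal C\mathcal S^*=0$. Put $\mathcal L=\mathcal S^*\mathcal S+\mathcal C^*\mathcal C$.

**Lemma 3** *There is an absolute $\eta\in(0,1/4]$ with the following property. If (4) holds and $n\ge C(qr+\log N)$, then with probability at least $1-(Nn)^{-19}$,*
$$\tfrac12I\preceq\mathcal L\preceq CqI .$$

*Proof.* We may assume that $\varepsilon=\sqrt{(qr+\log Nn)/n}\le c\eta$. We use Lemma 2 at most $CN$ times.

Define
$$\mathcal Y=[u_j\otimes Y_j]_j,\qquad J_k=[\,u_k\otimes I_n,\ (v_{kl}\otimes Y_l)_{l\sim k}\,].$$
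Let $y_k$ collect $a_k$ and the $g_{kl}$, read row by row. After ordering the tensor factors,
$$\mathcal Sy=\sum_k(X_k\otimes J_k)y_k+(I_n\otimes\mathcal Y)b . \tag{5}$$

Fix $k$. Apply Lemma 2 to the matrices $Y_j$ with coefficients $[u_j,v_{kj}]$, where $v_{kj}=0$ unless $j\sim k$. Reading off submatrices gives
$$\|\mathcal Y^*\mathcal Y-I\|,\quad\|J_k^*J_k-I\|,\quad\big\|[\langle u_j,v_{kl}\rangle(Y_j^*Y_l-\delta_{jl}I)]_{j,l}\big\|\ \le\ C\varepsilon .$$
Applying it with scalar coefficients gives $\|[\langle u_k,u_j\rangle Y_j]_{j\not\simeq k}\|\le C\eta$.

For $a\in\mathbb F^n$ and $g_l\in\mathbb F^r$, let $G_k(a,g)$ have $j$-th block $\bar c_{kj}Y_j^*a+s_{kj}g_j$ if $j\simeq k$, and zero otherwise. The last two estimates say that
$$D_k=\mathcal Y^*J_k-G_k\quad\text{satisfies}\quad\|D_k\|\le C\eta .$$

Next let $V_l=\sum_{k\sim l}v_{kl}v_{kl}^*$. We have $\|V_l\|\le q$ and, by (4), $\|\sum V_l\|\le2q^2$. Lemma 2 with coefficients $V_l^{1/2}$ gives
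$$\Big\|\sum_kJ_kJ_k^*\Big\|\le q+\Big\|\sum_lV_l\otimes Y_lY_l^*\Big\|\le Cq .$$
Each $G_k$ has norm at most $C$ and range in the blocks $j\simeq k$. Hence $\|\sum G_kG_k^*\|\le Cq$, and so $\|\sum D_kD_k^*\|\le Cq$.

Condition on $Y$ and apply Lemma 2 to $X$ twice, with coefficients $J_k$ and $D_k$. The Gram matrix of $[X_k\otimes J_k]_k$ is within $C\varepsilon$ of $I$, and $\|[X_k\otimes D_k]_k\|\le C\eta$. Expanding the square of (5) gives
$$|\mathcal Sy|^2\ge(1-C\eta)|y|^2+2\operatorname{Re}\sum_{k\simeq l}\big\langle X_k^*b_l,\ \bar c_{kl}a_k\bar Y_l+s_{kl}g_{kl}\big\rangle .$$
The last term is at least $-|\mathcal Cy|^2$. Choosing $\eta$ small proves the lower bound. For the upper bound, (5) gives $\|\mathcal S\|\le C$, and the likely bounds $\|X_k\|,\|Y_k\|\le2$ give $\|\mathcal C\|^2\le Cq$. ∎

**Interpolation.** On $\ker\mathcal C$ we have $\mathcal L=\mathcal S^*\mathcal S$, and this maps $\ker\mathcal C$ bijectively to itself. Given any matrices $R_k$, the vector
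$$y^R=\Big(X_k^*R_k,\quad R_k\bar Y_k,\quad X_k^*\frac{R_l-\bar c_{kl}R_k}{s_{kl}}\bar Y_l\Big)$$
lies in $\ker\mathcal C$. Thus $Z=\mathcal S\mathcal L^{-1}y^R$ satisfies $\mathcal S^*Z=y^R$. In particular,
$$Z(u_k)-R_k\perp T_k\qquad\text{for all }k. \tag{6}$$
If $R_k\in T_k$ and $\Phi(R)=0$, then $0=\langle Z,\Phi(R)\rangle=\sum|R_k|^2$. So $\Phi$ is injective on $\bigoplus T_k$.

*Proof of Theorem 1(b).* Take $t=\alpha$ and use Lemma 3 at rank $r+1$. Tangent injectivity holds at some point, so it holds for generic complex factors of that rank. We work over $\mathbb C$. This suffices because a proper algebraic subset meets the real points in a null set.

Let $f(X,Y)=\sum u_k\otimes X_kY_k^T$ at rank $r$, and let $\mathcal V$ be the Zariski closure of its image. For generic $(X,Y)$, the tangent space of $\mathcal V$ at $f(X,Y)$ is $\sum u_k\otimes T_k$. Also, we can append columns $x_k,y_k$ to the factors so that they have rank $r+1$ and $\Phi$ is injective on the enlarged tangent spaces $\bigoplus T_k^+$.

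Suppose that $f(X',Y')=f(X,Y)$, and let $x$ be a column of $X_k'$. The differential of $f$ at $(X',Y')$ maps into the same tangent space of $\mathcal V$. Hence
$$u_k\otimes xy_k^T\in\sum_lu_l\otimes T_l .$$
Since $xy_k^T\in T_k^+$, injectivity forces $xy_k^T\in T_k$. As $y_k$ is outside the column space of $Y_k$, the vector $x$ lies in that of $X_k$.

Therefore $X_k'Y_k'^T-X_kY_k^T\in T_k$ for every $k$. By injectivity these differences vanish. ∎

## E. Proof of Theorem 2

Write $x\lesssim y$ for $x\le q^Cy$. Put $\epsilon=\sqrt{(r+\log Nn)/n}$. The hypothesis lets us assume that $\epsilon\le q^{-C_0}$ for any fixed $C_0$. By rotational invariance we may take each $\Sigma_k$ positive diagonal.

### Step 1: scalar certificates

By (4), at most $q$ signatures lie within distance 1 of $\pm u_k$. A larger cluster would contain $q+1$ signatures within distance $q\delta<1$ of one of them, up to sign. So a cluster has at most $q$ members and diameter at most $q\delta$, and its members are mutually adjacent in $H$.

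For a group $\tau$ strictly inside a cluster $K$, the merging rule gives
$$\operatorname{dist}(\tau,K\setminus\tau)=\theta_\tau,\qquad\operatorname{diam}\tau^+\le\ell(\tau^+)\le q\theta_\tau,\qquad\ell(\tau^+)-\ell(\tau)\ge\theta_\tau .$$
It follows that
$$4q\theta_\tau\le w_\tau\le5q^2\theta_\tau,\qquad0.9\le w_K\le1.1,\qquad\sum_{\tau\ni k}w_\tau=\lambda_k\le1.1 . \tag{7}$$

**Lemma 4** *There are vectors $z_l$ and a matrix $\sigma=(\sigma_{\tau l})$ with $\|\sigma\|\lesssim1$ such that*
$$\langle z_l,u_k\rangle=\sum_{\tau\ni k}w_\tau\sigma_{\tau l}\qquad\text{for all }k,l.$$
*Moreover, $\sigma_{\tau l}=1$ for $l\in\tau$, and $|\sigma_{\tau l}|\le1-q^{-C}$ otherwise.*

*Proof.* Let $h_l$ be the sum of $(u_l-u_j)/|u_l-u_j|$ over the other members $j$ of the cluster of $l$. Put
$$z_l=\kappa h_l+(\lambda_l-\kappa\langle h_l,u_l\rangle)u_l .$$
Then $|z_l-u_l|\le3\kappa q=\delta^2/4$ and $\langle z_l,u_l\rangle=\lambda_l$.

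Within that cluster, convexity gives $\lambda_k\ge\lambda_l+\kappa\langle h_l,u_k-u_l\rangle+\kappa|u_k-u_l|$. Hence
$$\lambda_k-\langle z_l,u_k\rangle\ge\kappa|u_k-u_l| . \tag{8}$$
Outside it, $|\langle u_l,u_k\rangle|\le1-\delta^2/2$, so $|\langle z_l,u_k\rangle|\le1-\delta^2/4$.

Choose a representative $k(\tau)$ in each group. Put
$$\nu_K=u_{k(K)}/w_K,\qquad\nu_\tau=(u_{k(\tau)}-u_{k(\tau^+)})/w_\tau .$$
Then $u_k=\sum_{\tau\ni k}w_\tau\nu_\tau$. Fix $l$ and a cluster $K$.

If $l\not\simeq k(K)$, set $\sigma_{\tau l}=\langle z_l,\nu_\tau\rangle$ for $\tau\subseteq K$. By (4) and (7), these numbers are at most $1/2$ in absolute value.

If $l\simeq k(K)$, choose a sign $s$ with $s\langle z_l,u_{k(K)}\rangle\ge0$. It is $+1$ when $l\in K$. The function $f(k)=\lambda_k-s\langle z_l,u_k\rangle$ is 2-Lipschitz on $K$. With $\kappa'=\kappa/(2q)$, set
$$F_\tau=\min_\tau f-\kappa'\ell(\tau)\quad\text{if }l\notin\tau,$$
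and set $F_\tau=0$ if $l\in\tau$ or $\tau=K^+$. The increments $m_\tau=F_\tau-F_{\tau^+}$ satisfy $f(k)=\sum_{\tau\ni k}m_\tau$. They vanish when $l\in\tau$.

For $l\notin\tau\ne K$ we have $\kappa'\theta_\tau\le m_\tau\le3q\theta_\tau$. The lower bound follows from (8) if $l\in\tau^+$, and from the increase of $\ell$ otherwise. For $l\notin K$ we have $\delta^2/8\le m_K\le1.1$. By (7), the numbers $\sigma_{\tau l}=s(1-m_\tau/w_\tau)$ have the required properties.

Finally, each $z_l$ and $\nu_\tau$ is a sum of at most $q+1$ bounded vectors lying along signatures or in planes of $H$. Each line or plane is used at most $2q$ times in either family. By (4), the matrix $(\langle z_l,\nu_\tau\rangle)$ has norm $\lesssim1$. It differs from $\sigma$ in $\lesssim1$ bounded entries per row and column. ∎

### Step 2: two Gaussian facts

Let $\Gamma$ be Gaussian with $d$ rows and variance $1/n$, and let $T$ be fixed. By Gordon's form of Chevet's inequality [18] and concentration, it is likely that
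$$\|\Gamma T\|\le n^{-1/2}\big(\sqrt d\,\|T\|+|T|+C\sqrt{\log Nn}\,\|T\|\big). \tag{9}$$

Let $\xi=(X_k,Y_k)_k$, with the Euclidean metric. Suppose that a scalar function is $L$-Lipschitz on an event $\mathcal G$ of probability at least $1/2$. Extend it with the same constant and apply Gaussian concentration. On $\mathcal G$, its deviation from its conditional mean is subgaussian with scale $CL/\sqrt n$.

A net argument gives the matrix version. If a $d_1\times d_2$ matrix $V(\xi)$ is $L$-Lipschitz in Frobenius norm on $\mathcal G$, with conditional mean zero, then
$$\|V\|\le CL\sqrt{(d_1+d_2+\log Nn)/n} \tag{10}$$
on $\mathcal G$, outside a set of probability $(Nn)^{-20}$.

We obtain mean zero from three symmetries: negating all $X_k$, negating all $Y_k$, and negating corresponding columns of one pair $X_k,Y_k$. Every event below is defined by norm or spectral bounds that are invariant under these symmetries.

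### Step 3: an approximate certificate

Let $X_\tau,Y_\tau$ concatenate the factors in $\tau$. Then $B_\tau=\sum_{k\in\tau}B_k=X_\tau\Sigma_\tau Y_\tau^T$. Let $E_\tau$ be its polar factor, $T_\tau$ its tangent space, and $P_\tau$ the projection onto $T_\tau$. Put
$$O_\tau=\sum_{l\notin\tau}\sigma_{\tau l}X_lY_l^T,\qquad\Theta_\tau=E_\tau-X_\tau Y_\tau^T-P_\tau O_\tau,\qquad R_k=\sum_{\tau\ni k}w_\tau\Theta_\tau .$$
By Lemma 4, the tensor $Z^0=\sum_lz_l\otimes X_lY_l^T$ satisfies
$$Z^0(u_k)+R_k=\sum_{\tau\ni k}w_\tau\big(E_\tau+(I-P_\tau)O_\tau\big). \tag{11}$$

Restrict to the event that the conclusion of Lemma 3 holds and that
$$\|X_k^TX_l-\delta_{kl}I\|,\ \|Y_k^TY_l-\delta_{kl}I\|\le C\epsilon\qquad\text{for all }k,l.$$
Since $\sum_l\sigma_{\tau l}^2\lesssim1$, applying (9) first to $Y$ and then to $X$ gives the first bound in
$$\|O_\tau\|\le1-q^{-C},\qquad\|X_\tau^TO_\tau\|+\|O_\tau Y_\tau\|\lesssim\epsilon . \tag{12}$$
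For the second, condition on $X_\tau$ and apply (9) to the other $X_l$ projected onto its column space, so that $d\le qr$. Treat $Y_\tau$ in the same way. In particular, $\|P_\tau O_\tau\|\lesssim\epsilon$.

We need bounds on $E_\tau$ that are uniform in $\Sigma_\tau$. Let $D\succ0$, let $A,A'$ be within $1/2$ of $I$, and let $ADA'^T=QG$ be the polar decomposition. Symmetry of $G$ gives
$$G(A'^{-T}-Q^TA^{-T})=(Q^TA-A')D .$$
Apply this to a unit eigenvector $e$ of $D$, with eigenvalue $d$. Both $(G+d)^{-1}G$ and $d(G+d)^{-1}$ are contractions. Solving for $(I-Q^T)e$ therefore gives
$$|(I-Q^T)e|\le C\sum_{V\in\{A,A^T,A',A'^T\}}|(V-I)e| . \tag{13}$$
Summing squares over an eigenbasis gives $|Q-I|\le C(|A-I|+|A'-I|)$.

Now take $A=(X_\tau^TX_\tau)^{1/2}$, $A'=(Y_\tau^TY_\tau)^{1/2}$ and $D=\Sigma_\tau$. Then $E_\tau=X_\tau A^{-1}QA'^{-1}Y_\tau^T$. For two values of $\xi$, the matrix $Q_1^TQ_2$ is the polar factor of
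$$(Q_1^TA_2A_1^{-1}Q_1)\,G_1\,(A_1'^{-1}A_2').$$
The Frobenius bound shows that $Q$, and hence $E_\tau$, is $C$-Lipschitz in $(X_\tau,Y_\tau)$.

By (13), the diagonal entries of $Q-I$ are $\lesssim\epsilon$. Each off-diagonal entry is odd under a column symmetry, so (10) bounds the off-diagonal part by $\lesssim\epsilon$. Thus $\|\Theta_\tau\|\lesssim\epsilon$.

Let $\mathcal G_0$ be the event on which all these bounds hold. It has probability at least $1-(Nn)^{-17}$. On it, the whole family $(\Theta_\tau)$ has Lipschitz constant $\lesssim1$. This uses $\|\sigma\|\lesssim1$, $\|O_\tau\|\le1$, and the fact that each frequency lies in at most $q$ groups.

If $k,l$ are in one cluster and $\tau$ contains exactly one of them, then $w_\tau\lesssim|u_k-u_l|$ by (7). Consequently
$$\|R_k\|\lesssim\epsilon,\qquad\|R_k-R_l\|\lesssim\epsilon|u_k-u_l|\quad\text{within a cluster}. \tag{14}$$
Also $s_{kl}\ge\min_\pm|u_k\pm u_l|/\sqrt2$, which is at least $\delta/\sqrt2$ across clusters. In both cases $(R_l-c_{kl}R_k)/s_{kl}$ is a combination of $\lesssim1$ matrices $\Theta_\tau$, with coefficients $\lesssim1$. Each $\Theta_\tau$ and each factor occurs in $\lesssim1$ blocks of $y^R$. Hence $y^R$ has Lipschitz constant $\lesssim1$ on $\mathcal G_0$.

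### Step 4: the correction is small

**Lemma 5** *With probability at least $1-(Nn)^{-10}$, the event $\mathcal G_0$ holds and $Z^1=\mathcal S\mathcal L^{-1}y^R$ satisfies $\|Z^1(v)\|\lesssim\epsilon^{1/4}$ for every $v$ among the $u_k$ and $v_{kl}$.*

*Proof.* Choose $\gamma=1/(Cq)\le1/5$ with $\gamma\mathcal L\preceq I$. Iterate
$$y_0=0,\qquad y_{m+1}=y_m+\gamma(y^R-\mathcal Ly_m),\qquad Z_m=\mathcal Sy_m .$$
All iterates lie in $\ker\mathcal C$, and they transform under the symmetries as $y^R$ does.

We construct decreasing events $\mathcal G_m$ on which $y_m$ is $L$-Lipschitz and its blocks satisfy $\|a_k\|,\|b_k\|\le\omega$. Here $L=q^{C_1}$ and $\omega=q^{C_2}L\sqrt\epsilon\le1$. The constants are chosen in the order $C_1,C_2,C_0$. Each step discards probability at most $(Nn)^{-17}$. Assume the claim for some $m\le n$.

*Small blocks.* For $k\ne l$, the $r\times r$ matrices $a_kY_l$, $X_k^Tb_l$ and $g_{kl}$ are $CL$-Lipschitz. They are odd under negation of the pair $X_k,Y_k$. By (10), we may assume that their norms are at most $CL\epsilon$.

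*Sums with small coefficients.* Let $\zeta\ge\sqrt\epsilon$, and fix numbers with $|c_k|\le\zeta$ and $\sum c_k^2\le2q^2$. For a unit vector $x$, the function $(\sum c_k^2|a_kx|^2)^{1/2}$ is $L\zeta$-Lipschitz. Each coordinate of $a_kx$ is odd in $Y$, so its conditional second moment is at most $CL^2/n$. The function therefore has conditional mean at most $CLq\epsilon\le CL\zeta$.

Concentration and a net over $x$ bound the norm of the stacked matrix $(c_ka_k)_k$ by $CL\zeta$. By (9), the row $[c_kX_k]_k$ has norm at most $C\zeta$. On these events, $\sum c_kX_ka_k$ is $CL\zeta$-Lipschitz. It is odd in $Y$, so (10) gives
$$\Big\|\sum_kc_kX_ka_k\Big\|\le CL\zeta .$$
The transposed argument handles $\sum c_kb_kY_k^T$. For the terms $X_kg_{kl}Y_l^T$, split the pairs into $q$ families with at most one pair for each $k$. Then use $g_{kl}Y_l^T$ in place of $a_k$. These matrices are odd in $Y$ and have joint Lipschitz constant $\lesssim L$.

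Now split $Z_m(v)$ according to whether the coefficient $\langle v,u_k\rangle$ or $\langle v,v_{kl}\rangle$ exceeds $\zeta$ in absolute value. The terms with small coefficients have total norm $\lesssim L\zeta$. By (4), the absolute values of the other coefficients sum to $\lesssim1/\zeta$. Let $\mathcal G_{m+1}$ impose these estimates for all the listed $v$ and for $\zeta\in\{\epsilon^{1/4},\epsilon^{1/2}\}$.

*Operator norms.* Taking $\zeta=\epsilon^{1/4}$ gives
$$\|Z_m(v)\|\lesssim(\omega+L\epsilon)\epsilon^{-1/4}+L\epsilon^{1/4}\lesssim\epsilon^{1/4}. \tag{15}$$
In particular $\|Z_m(v)\|\le1$.

Next take $\zeta=\sqrt\epsilon$. Use the bounds on the small blocks and on $X_k^TX_l$, together with $X_k^Tb_k=a_kY_k$, which follows from $\mathcal Cy_m=0$. We get
$$\|X_k^TZ_m(u_k)-a_k(I+Y_kY_k^T)\|\lesssim L\sqrt\epsilon .$$
The constant does not depend on $C_2$, because only $\omega\le1$ was used.

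Since $\|(1-\gamma)I-\gamma Y_kY_k^T\|\le1-\gamma$, the next $a_k$ has norm at most $(1-\gamma)\omega+\gamma q^CL\sqrt\epsilon$. This is at most $\omega$ for large $C_2$. The same argument applies to $b_k$.

*Lipschitz constant.* Take $\xi,\xi'\in\mathcal G_{m+1}$, and mark quantities at $\xi'$ by primes. Since $\mathcal C'y_m'=0$,
$$(\mathcal L-\mathcal L')y_m'=\mathcal S^*(\mathcal S-\mathcal S')y_m'+(\mathcal S-\mathcal S')^*Z_m'+\mathcal C^*(\mathcal C-\mathcal C')y_m' .$$
All blocks of $y_m'$ and all the matrices $Z_m'(v)$ have operator norm at most 1. By (4) and the degree bound, the right side has Euclidean norm at most $q^C|\xi-\xi'|$, with $C$ independent of $C_1,C_2$.

Since $\|I-\gamma\mathcal L\|\le1-\gamma/2$, the Lipschitz constant of $y_{m+1}$ is at most $(1-\gamma/2)L+\gamma q^C$. This is at most $L$ for large $C_1$, which closes the induction.

Finally, $|Z_n-Z^1|\le C(1-\gamma/2)^n|y^R|\le1/n$. Thus (15) at $m=n$ proves the lemma. ∎

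### Step 5: the exact certificate

Put $D_k=Z^1(u_k)-R_k$. By (6), $X_k^TD_k=0$ and $D_kY_k=0$. Lemma 5 and (14) give
$$\|D_k\|\lesssim\epsilon^{1/4},\qquad\|D_k-D_l\|\lesssim\epsilon^{1/4}|u_k-u_l|\quad\text{within a cluster}.$$
For $j\in\tau$ we have $D_{k(\tau)}Y_j=(D_{k(\tau)}-D_j)Y_j$, and similarly on the left. Hence $\|P_\tau D_{k(\tau)}\|\lesssim\epsilon^{1/4}\operatorname{diam}\tau$.

Define
$$D^\tau=(I-P_\tau)D_{k(\tau)},\qquad D^{K^+}=0,\qquad\Xi_\tau=(D^\tau-D^{\tau^+})/w_\tau .$$
Since $T_\tau\subseteq T_{\tau^+}$, we have $\Xi_\tau\perp T_\tau$. By (7), $\|\Xi_\tau\|\lesssim\epsilon^{1/4}$. Telescoping gives $D_k=\sum_{\tau\ni k}w_\tau\Xi_\tau$.

Together with (11), this shows that $Z=Z^0+Z^1$ satisfies
$$Z(u_k)=\sum_{\tau\ni k}w_\tau(E_\tau+V_\tau),\qquad V_\tau=(I-P_\tau)O_\tau+\Xi_\tau\perp T_\tau .$$
By (12), $\|V_\tau\|<1$ when $C_0$ is large.

Let $\Phi(\Delta)=0$ and $\Delta_\tau=\sum_{k\in\tau}\Delta_k$. The nuclear norm satisfies
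$$\|B_\tau+\Delta_\tau\|_*\ge\|B_\tau\|_*+\langle E_\tau,\Delta_\tau\rangle+\|(I-P_\tau)\Delta_\tau\|_* .$$
Sum with weights $w_\tau$ and use $\langle Z,\Phi(\Delta)\rangle=0$. The objective increases by at least
$$\sum_\tau w_\tau(1-\|V_\tau\|)\,\|(I-P_\tau)\Delta_\tau\|_* .$$
So $B$ is a minimizer. If $B+\Delta$ is another, the singleton terms force $\Delta_k\in T_k$ for every $k$. Tangent injectivity gives $\Delta=0$. ∎

## F. Proofs of the propositions

*Proof of Proposition 1.* The eigenvalues of $D^{-1/2}WD^{-1/2}$ are
$$(\mu_1,\mu_2,\mu_3,\mu_4)=\Big(1,\ \frac1{1+\epsilon},\ -\frac1{1+\epsilon},\ -1\Big),$$
and $u_k$ is a nonzero multiple of $(1,\mu_k\sqrt{1+\epsilon})$. No two signatures are parallel, so $\alpha\le N=4$.

Suppose that $B$ solves (2), and put $x_k=u_k/\lambda_k$. Optimality gives a linear map $Z$ with $Z(x_k)\in\partial\|B_k\|_*$. In particular $\|Z(x_k)\|=1$.

Use as a basis the two $x_k$ with the largest absolute determinant. In these coordinates, all determinants $[kl]$ have absolute value at most 1, and $\|Z(x)\|\le\sqrt2|x|$. Hence $|x_k|\ge1/\sqrt2$.

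The cross ratio is unchanged by weights and coordinates, so $|[12][34]|\le\epsilon^2|[13][24]|\le\epsilon^2$. Some pair therefore has $|[kl]|\le\epsilon$. For that pair, $|x_l-sx_k|\le\sqrt2\epsilon$ for some real $s$.

Write the polar factor of $B_k$ as $L_kR_k^T$, where the frames $L_k,R_k$ are independent and Haar distributed. Since $Z(x_l)R_l=L_l$ and $L_k^TZ(x_k)=R_k^T$,
$$\|L_k^TL_l-sR_k^TR_l\|=\|L_k^TZ(x_l-sx_k)R_l\|\le2\epsilon .$$
The matrices $L_k^TL_l$ and $R_k^TR_l$ are independent. Their squared Frobenius norms are $(\rho+o(1))r$ in probability, and their inner product has second moment $r^2/n^2$. So the left side is at least $\sqrt\rho-o(1)$, simultaneously for all $s$ and all six pairs. This contradicts $\rho>4\epsilon^2$. ∎

*Proof of Proposition 2.* Let $t=3/p$ and $f=\dim F$. If $2(f+1)>M$, then $f\ge M/3$, and the left side of (1) is at most $Nt\le t^2f$.

Otherwise, list the signatures in $F$. In each parallel class modulo $F$, also list the difference between each member and the appropriate multiple of a fixed representative, omitting the representative. All listed vectors lie in $F$. Any $f+1$ of them would involve at most $2(f+1)\le M$ signatures, and so would be independent. The list therefore has at most $f$ entries. At most $2f$ frequencies have $d_k(F)>0$, and (1) follows.

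Case (ii) is Chebotarëv's theorem that all minors of a Fourier matrix of prime order are nonzero [19]. In case (iii), the three-term recurrence makes the signatures equivalent, after scaling, to the columns of a Vandermonde matrix with distinct nodes.

For (i), let $\mathcal V$ be the space of real symmetric matrices supported on the edges and the diagonal. On its subset with simple spectrum, each squared minor of the ordered eigenvector matrix is real analytic.

All diagonal matrices with distinct entries lie in one component of that subset. To exchange two consecutive values, put tiny weights on a path joining their nodes, exchange the values continuously, and remove the weights. The path block is irreducible and tridiagonal, so its spectrum stays simple. For small weights it avoids the other diagonal entries.

Each squared minor equals 1 at a suitably ordered diagonal matrix. Their product is therefore not identically zero on this component. The product is symmetric in the eigenvalues, and each spectral projection is a rational function of the matrix and its eigenvalues. Multiplying by a power of the discriminant thus gives a nonzero homogeneous polynomial on $\mathcal V$.

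Let $A\in\mathcal V$ be positive on the edges and the diagonal, with Perron vector $\phi$. Then $A$ is a positive multiple of $D^{-1/2}WD^{-1/2}$ for $W_{ij}=\phi_iA_{ij}\phi_j$. Such $A$ form an open set. Our polynomial, evaluated at $D^{-1/2}WD^{-1/2}$, is therefore a nonzero analytic function of the positive weights. It vanishes only on a null set. ∎
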